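# Minimax Regret of One-Pass Multi-View Learning with Missing Views

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-view stream, examples often arrive with some views absent. Zhu, Gao and Zhou (2015) obtained $O(\sqrt T)$ regret in one pass when two views are always present, and left missing views open. We determine how far such a guarantee extends, for any number of views. The comparators are linear classifiers, one per view, whose scores agree on the views present. Features and classifiers have norm at most one.

If the pattern of missing views is known and the dimensions are at least $T$, the minimax hinge regret is exactly the value $\Phi$ of a convex program determined by the pattern. For two views, $\Phi=\sqrt{T+2\sqrt{n_1n_2}}$, where $n_i$ counts the examples having only view $i$. If the pattern is revealed online, a one-pass algorithm with no parameters has regret at most $6\sqrt{\ln(1+m)}\,\Phi$, where $m$ is the largest number of views present together. On adversarial streams, no learner can improve the order of this factor. The upper bounds extend to arbitrary time-varying homogeneous linear equality constraints on the scores.

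**Keywords:** Multi-view learning; one-pass; missing views; minimax regret; lower bounds.

## 1. Introduction

Data collected from several sources are rarely complete. A video may lack subtitles, a report may exist in only some languages, and sensors may be installed and retired while a stream is running. A learner that cannot store the stream must then decide, for each example, which of the available views to train and to trust.

Zhu et al. (2015) proposed the one-pass multi-view (OPMV) approach, which links two linear classifiers through a consistency constraint that changes with each example. They proved $O(\sqrt T)$ regret for complete examples, and asked about the *partial view* problem, in which a view may be missing. Here a new difficulty appears. Training on a view is wasted if that view later disappears, while training all views equally can multiply the regret by the square root of their number.

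In this paper, we give matching upper and lower bounds for this problem, for norm-bounded linear comparators whose scores are consistent.

- **Known pattern.** We define a quantity $\Phi$ for every pattern of missing views. In sufficiently high dimension, it equals the minimax hinge regret, including the constant (Theorem 2).
- **Unknown pattern.** We give a one-pass algorithm whose regret is within a factor $6\sqrt{\ln(1+m)}$ of $\Phi$ on every stream with at most $m$ views per example (Theorem 3). The factor depends on neither the horizon nor the total number of views.
- **Lower bound.** We construct streams on which every learner loses a factor $\frac16\sqrt{\log_2 m}$, even with unlimited memory, and although one view is never missing (Theorem 4).

We also show that agreement of signs, which defines the comparators of Zhu et al., does not reduce the minimax regret in high dimension, whereas agreement of scores can reduce it by a factor of order $\sqrt V$ with $V$ views.

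## 2. Related Work

Learning with incomplete data has been studied under several assumptions. Amini et al. (2009) gave generalization bounds when missing views can be generated from observed ones. Rostamizadeh et al. (2011) showed that competing with an unrelated predictor for each set of observed features costs regret exponential in the dimension. Hazan et al. (2015) assumed low-rank data. Hou et al. (2017) studied streams in which one feature space replaces another after an overlap, and Hu and Chen (2019) considered one-pass clustering with incomplete views. We know of no earlier characterization of regret by the pattern of missing views.

Sleeping experts (Freund et al., 1997) control the regret on the rounds where each view is present. Such guarantees do not control the total regret. For example, suppose that the view sets $\{1\}$, $\{2\}$ and $\{1,2\}$ are equally frequent, with regrets $1$, $1$ and $-1$ per round. Each view then sees regret zero, but the total is $T/3$. For a single view, the exact minimax regret is due to Abernethy et al. (2008), and Theorem 2 extends that value. Our per-view update is dual averaging (Nesterov, 2009), with adaptive steps in the spirit of Duchi et al. (2011).

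Another relevant topic is online covering (Alon et al., 2009; Buchbinder and Naor, 2009). For missing views, $\Phi$ is the latent group norm (Obozinski et al., 2011) of the all-ones vector, and attaining it online is a covering problem whose objective is a sum of Euclidean norms. The general algorithm of Nagarajan and Shen (2017) gives competitive ratio $O(\log(m+T))$ for this problem. We obtain the optimal order $\sqrt{\log m}$. The idea of giving a uniform share to all variables of the current constraint comes from this literature; see also Gupta and Nagarajan (2014).

## 3. Preliminaries

There are $V$ views, and view $v$ has dimension $d_v$. In round $t\in[T]$, a nonempty set $S_t\subseteq[V]$ of views is present. The learner sees $\mathbf x_t^v$ for $v\in S_t$, predicts $\hat y_t\in\mathbb R$, receives $y_t\in\{\pm1\}$ and suffers $\ell(\hat y_t,y_t)$. Let $m=\max_t|S_t|$.

A comparator is a tuple $\mathbf u=(\mathbf u^1,\dots,\mathbf u^V)$, with score vector
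$$\mathbf s_t(\mathbf u)=\big(\langle\mathbf u^v,\mathbf x_t^v\rangle\big)_{v\in S_t}.$$
We make the following assumptions throughout.

**Assumption 1** $\|\mathbf x_t^v\|\le1$ and $\|\mathbf u^v\|\le1$.

**Assumption 2** $\ell(\cdot,y)$ is convex and 1-Lipschitz. All lower bounds concern the hinge loss $\max\{0,1-y\hat y\}$.

Together with $S_t$, the learner receives an affine subspace $P_t\subseteq\mathbb R^{S_t}$ of *fusion vectors*, with $\mathbf 0\notin P_t$. We call $\mathbf u$ *consistent* if, for every $t$, the number $\langle\mathbf p,\mathbf s_t(\mathbf u)\rangle$ is the same for all $\mathbf p\in P_t$. We denote this number by $z_t(\mathbf u)$. Our main case is the *partial view* case,
$$P_t=\Big\{\mathbf p\in\mathbb R^{S_t}:\ \sum_{v\in S_t}p_v=1\Big\},\tag{1}$$
in which consistency means that all present views give the same score. This is the constraint that OPMV works with.

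More generally, any homogeneous linear constraints on the scores, with any linear rule for combining the scores, have this form: $P_t$ is the rule plus the row space of the constraints. Rounds with $\mathbf 0\in P_t$ can be skipped by predicting zero. Other norm bounds in Assumption 1 are absorbed by rescaling the coordinates of $P_t$.

The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{\mathbf u\text{ consistent}}\sum_{t=1}^T\ell(z_t(\mathbf u),y_t).$$
Unlike Zhu et al. (2015), we charge one fused prediction per round and add no regularizer to the loss. The minimax regret is the infimum, over randomized learners, of the worst-case expected regret.

We call $(S_t,P_t)_{t\le T}$ the *pattern*, and define
$$\Phi=\min_{\mathbf p_1\in P_1,\dots,\mathbf p_T\in P_T}N(\mathbf p),\qquad N(\mathbf p)=\sum_vN_v(\mathbf p),\qquad N_v(\mathbf p)=\Big(\sum_{t:\,v\in S_t}p_{tv}^2\Big)^{1/2}.\tag{2}$$
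The minimum is attained because $N$ is a norm. Let $\mathbf p^*$ be a minimizer.

Our lower bounds use two facts. First, if $y_t$ is a uniform sign independent of $\hat y_t$, the expected hinge loss is at least one. Second, independent uniform signs satisfy Khintchine's inequality (Szarek, 1976):
$$\mathbb E|y_1+\dots+y_n|\ge\sqrt{n/2}.\tag{3}$$

## 4. One-Pass Partial-View Framework

Each view keeps a gradient sum $\mathbf G^v$ and an inverse step size $a_{tv}$. A fusion vector $\mathbf p_t\in P_t$ determines both how the scores are combined and how the gradient is divided among the views.

---
**Algorithm 1** The One-Pass Partial-View Approach

**Initialize**: $\mathbf G^v=\mathbf 0$ and $a_{0v}=0$ for all $v$.

**Process**: for $t=1,2,\dots$

1. Receive $S_t$, $P_t$ and $(\mathbf x_t^v)_{v\in S_t}$.
2. Choose $\mathbf p_t$ and $a_{tv}$ by Eqn. (4) if the pattern is known, and by Eqns. (5)–(6) otherwise.
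3. Set $\mathbf w_t^v=-\mathbf G^v/a_{tv}$ and predict $\hat y_t=\sum_{v\in S_t}p_{tv}\langle\mathbf w_t^v,\mathbf x_t^v\rangle$.
4. Receive $y_t$, and take a subgradient $g_t$ of $\ell(\cdot,y_t)$ at $\hat y_t$.
5. Update $\mathbf G^v\leftarrow\mathbf G^v+g_tp_{tv}\mathbf x_t^v$ for $v\in S_t$.
---

For a known pattern, we take
$$\mathbf p_t=\mathbf p_t^*,\qquad a_{tv}=N_v(\mathbf p^*),\tag{4}$$
and ignore the views with $N_v(\mathbf p^*)=0$.

For an unknown pattern, we choose $\mathbf p_t$ greedily and spread an equal amount of credit uniformly over the present views. For $\delta\ge0$, let $c_v(\delta)=a_{t-1,v}+\delta/|S_t|$ and
$$h_t(\delta)=\min_{\mathbf p\in P_t}\sum_{v\in S_t}\Big(\sqrt{c_v(\delta)^2+p_v^2}-c_v(\delta)\Big).\tag{5}$$
The function $h_t$ is nonincreasing and 1-Lipschitz, and it is positive because $\mathbf 0\notin P_t$. Hence there is a unique $\delta_t>0$ with $h_t(\delta_t)=\delta_t$. Let $\mathbf p_t$ attain the minimum in Eqn. (5) at $\delta_t$, and set
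$$a_{tv}=\sqrt{c_v(\delta_t)^2+p_{tv}^2}\quad(v\in S_t),\qquad a_{tv}=a_{t-1,v}\quad(v\notin S_t).\tag{6}$$

In the partial view case, this rule has a closed form. Write $A=\sum_{v\in S_t}a_{t-1,v}$. The triangle inequality in $\mathbb R^2$ gives $h_t(\delta)=\sqrt{(A+\delta)^2+1}-(A+\delta)$, attained when $p_v$ is proportional to $c_v(\delta)$. Therefore
$$\delta_t=\frac{\sqrt{A^2+3}-A}{3},\qquad p_{tv}=\frac{a_{t-1,v}+\delta_t/|S_t|}{A+\delta_t}.$$
The algorithm then stores one vector and one number per view, and a round takes time $O(\sum_{v\in S_t}d_v)$.

## 5. Theoretical Study

We begin with the standard dual averaging bound, applied to each view.

**Lemma 1** *Run Algorithm 1 with any $\mathbf p_t\in P_t$ and any $a_{tv}$ that are nondecreasing in $t$ and positive whenever view $v$ is used. Then*
$$\mathrm{Reg}\le\frac12\sum_va_{Tv}+\frac12\sum_{t=1}^T\sum_{v\in S_t}\frac{p_{tv}^2}{a_{tv}}.\tag{7}$$

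**Proof** Let $\mathbf g_t^v=g_tp_{tv}\mathbf x_t^v$, so that $\|\mathbf g_t^v\|\le|p_{tv}|$. For a consistent $\mathbf u$, we have $z_t(\mathbf u)=\langle\mathbf p_t,\mathbf s_t(\mathbf u)\rangle$. Convexity gives
$$\ell(\hat y_t,y_t)-\ell(z_t(\mathbf u),y_t)\le\sum_{v\in S_t}\langle\mathbf g_t^v,\mathbf w_t^v-\mathbf u^v\rangle.$$
Fix $v$, and let $\mathbf G_t^v$ be its gradient sum after round $t$. In each round where $v$ is used,
$$\langle\mathbf g_t^v,\mathbf w_t^v\rangle=\frac{\|\mathbf G_{t-1}^v\|^2-\|\mathbf G_t^v\|^2+\|\mathbf g_t^v\|^2}{2a_{tv}}.$$
Summing over these rounds and using the monotonicity of $a_{tv}$, we get
$$\sum_t\langle\mathbf g_t^v,\mathbf w_t^v-\mathbf u^v\rangle\le\sum_t\frac{p_{tv}^2}{2a_{tv}}-\frac{\|\mathbf G_T^v\|^2}{2a_{Tv}}+\|\mathbf G_T^v\|\le\sum_t\frac{p_{tv}^2}{2a_{tv}}+\frac{a_{Tv}}2.$$
Summing over $v$ completes the proof. ■

### 5.1. Known Patterns

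**Theorem 2** *For every pattern, Algorithm 1 with Eqn. (4) has $\mathrm{Reg}\le\Phi$. Suppose further that each $d_v$ is at least the number of rounds containing $v$, and that each $P_t$ contains a vector of $\ell_1$-norm at most one, as in Eqn. (1). Then the minimax hinge regret for this pattern equals $\Phi$.*

**Proof** With Eqn. (4), each of the two terms in Eqn. (7) equals $\Phi/2$.

For the lower bound, recall that $\mathbf p^*$ minimizes the norm $N$ over an affine space. Hence $N$ has a subgradient $\mathbf s=(s_{tv})$ at $\mathbf p^*$ such that each $\mathbf s_t$ is orthogonal to $P_t-\mathbf p_t^*$. As a subgradient of this norm, it satisfies
$$\sum_t\langle\mathbf p_t^*,\mathbf s_t\rangle=\Phi,\qquad\sum_{t:\,v\in S_t}s_{tv}^2\le1\quad\text{for all }v.$$
Let the features of each view be orthonormal, and let the labels be independent uniform signs. Every learner has expected loss at least $T$. Put
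$$\mathbf u^v=\sum_{t:\,v\in S_t}y_ts_{tv}\mathbf x_t^v.$$
Then $\|\mathbf u^v\|\le1$ and $\mathbf s_t(\mathbf u)=y_t\mathbf s_t$. Thus $\mathbf u$ is consistent, with $z_t(\mathbf u)=y_t\langle\mathbf p_t^*,\mathbf s_t\rangle$. Evaluating $z_t(\mathbf u)$ with a fusion vector of $\ell_1$-norm at most one shows that $|z_t(\mathbf u)|\le1$. The hinge loss of $\mathbf u$ is therefore exactly $T-\Phi$, and some label sequence gives expected regret at least $\Phi$. ■

### 5.2. Unknown Patterns

We now give our main upper bound. The algorithm uses none of $T$, $m$ and $\Phi$, so the bound holds on every prefix of the stream.

**Theorem 3** *On every stream, Algorithm 1 with Eqns. (5)–(6) satisfies*
$$\mathrm{Reg}\le6\sqrt{\ln(1+m)}\;\Phi.$$
*The same bound holds for the value $N(\mathbf p)$ of the fusion vectors it chooses.*

**Proof** Let $L=\ln(1+m)$ and $b_v=N_v(\mathbf p^*)/\sqrt L$. If $b_v=0$, then all $p^*_{tv}$ vanish, and we omit $v$ from sums that divide by $b_v$. Define
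$$q_t=\sum_{v\in S_t}\frac{p_{tv}^2}{a_{tv}},\qquad q_t^*=\sum_{v\in S_t}\frac{(p^*_{tv})^2}{b_v},\qquad\Psi_t=\sum_vb_v\ln\Big(1+m\min\Big\{\frac{a_{tv}}{b_v},1\Big\}\Big).$$
Both $q_t$ and $q_t^*$ are positive, since $\mathbf 0\notin P_t$. Every term of $\Psi_t$ is nondecreasing in $t$, and
$$\sum_tq_t^*=\sqrt L\,\Phi,\qquad\Psi_0=0,\qquad\Psi_T\le L\sum_vb_v=\sqrt L\,\Phi.\tag{8}$$

Fix a round $t$, and write $c_v=c_v(\delta_t)$ and $\theta_v=p_{tv}/a_{tv}$ for $v\in S_t$. Then $q_t=\sum_va_{tv}\theta_v^2$. From $a_{tv}-c_v=p_{tv}^2/(a_{tv}+c_v)$, we have
$$\tfrac12a_{tv}\theta_v^2\le a_{tv}-c_v\le a_{tv}\theta_v^2.$$
The middle terms sum to $h_t(\delta_t)=\delta_t$, so $q_t/2\le\delta_t\le q_t$. Since $c_v-a_{t-1,v}=\delta_t/|S_t|$, it follows that
$$\sum_v(a_{tv}-a_{t-1,v})=2\delta_t\le2q_t,\tag{9}$$
$$a_{tv}-a_{t-1,v}\ge\frac12\Big(a_{tv}\theta_v^2+\frac{q_t}m\Big)\quad\text{for }v\in S_t.\tag{10}$$

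We claim that
$$q_t\le2q_t^*+2(\Psi_t-\Psi_{t-1}).\tag{11}$$
This is immediate if $q_t\le2q_t^*$, so suppose that $q_t>2q_t^*$. The vector $\boldsymbol\theta$ is the gradient of the objective in Eqn. (5) at its minimizer, and is therefore orthogonal to $\mathbf p_t^*-\mathbf p_t$. By the Cauchy–Schwarz inequality,
$$q_t^2=\langle\boldsymbol\theta,\mathbf p_t\rangle^2=\langle\boldsymbol\theta,\mathbf p_t^*\rangle^2\le q_t^*\sum_{v\in S_t}b_v\theta_v^2.$$
Hence $\sum_{v\in S_t}b_v\theta_v^2>2q_t$. Let $U=\{v\in S_t:a_{tv}<b_v\}$. The views outside $U$ contribute at most $\sum_va_{tv}\theta_v^2=q_t$ to this sum, so
$$\sum_{v\in U}b_v\theta_v^2>q_t.\tag{12}$$
For $v\in U$, concavity of the logarithm and Eqn. (10) show that the $v$-th term of $\Psi$ increases by at least
$$\frac{b_v(a_{tv}-a_{t-1,v})}{a_{tv}+b_v/m}\ \ge\ \frac12\cdot\frac{(b_v\theta_v^2)\,a_{tv}+q_t\,(b_v/m)}{a_{tv}+b_v/m}\ \ge\ \frac12\min\{b_v\theta_v^2,\,q_t\}.$$
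By Eqn. (12), these increases sum to at least $q_t/2$. This proves Eqn. (11).

Summing Eqn. (11) and using Eqn. (8), we get $\sum_tq_t\le4\sqrt L\,\Phi$. By Eqn. (9), the right side of Eqn. (7) is at most $\frac32\sum_tq_t\le6\sqrt L\,\Phi$.

Finally, $N_v(\mathbf p)\le\frac12\big(a_{Tv}+N_v(\mathbf p)^2/a_{Tv}\big)$ for each view that appears, and $a_{tv}\le a_{Tv}$. So $N(\mathbf p)$ is also at most the right side of Eqn. (7). ■

The next result shows that the factor $\sqrt{\log m}$ is necessary. We combine the nested halving familiar from online covering with the block-majority labels of Ben-David et al. (2009). The additional requirement here is that *every* view must agree exactly with the comparator for as long as it is present, including the views that mislead the learner.

**Theorem 4** *Let $T\ge k\ge1$. Consider any randomized learner, with unlimited memory, that sees $S_t$ only in round $t$. There is a partial view stream with $V=m=2^k$ views of dimension $k+1$ on which $\Phi=\sqrt T$ and, for the hinge loss,*
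$$\mathbb E[\mathrm{Reg}]\ge\frac16\sqrt{\log_2m}\;\Phi.$$

**Proof** Index the views by $v\in\{\pm1\}^k$, and let $\mathbf e_0,\dots,\mathbf e_k$ be orthonormal. Split the rounds into $k$ consecutive blocks, each of length at least $\lfloor T/k\rfloor\ge T/(2k)$. Draw independent uniform labels. Let $Y_j$ be their sum in block $j$, and let $\sigma_j$ be its sign, with $\sigma_j=1$ if $Y_j=0$. In block $j$, set
$$S_t=\{v:\ v_i=\sigma_i\text{ for all }i<j\},\qquad\mathbf x_t^v=\sqrt{\tfrac13}\,v_j\mathbf e_0+\sqrt{\tfrac23}\,\mathbf e_j.$$
These depend only on the labels of earlier blocks. Hence the learner's expected loss is at least $T$.

The view $\sigma=(\sigma_1,\dots,\sigma_k)$ is always present, and putting all weight on it gives $\Phi\le\sqrt T$. Conversely, the vectors $(p_{tv})_{t\le T}$, extended by zeros, sum over $v$ to the all-ones vector. The triangle inequality then gives $\Phi\ge\sqrt T$.

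Let $\mathbf u^\sigma=\sqrt{1/3}\,\mathbf e_0$. For $v\ne\sigma$, let $j$ be the first index with $v_j\ne\sigma_j$, and let
$$\mathbf u^v=\sqrt{\tfrac13}\,\mathbf e_0-\sqrt{\tfrac23}\,v_j\mathbf e_j.$$
This is a unit vector. Its score in a block $i<j$ is $v_i/3=\sigma_i/3$. Its score in block $j$ is $v_j/3-2v_j/3=\sigma_j/3$. After block $j$, the view is absent.

Thus $\mathbf u$ is consistent, with score $\sigma_j/3$ throughout each block $j$, and its loss is $T-\frac13\sum_j|Y_j|$. By Eqn. (3),
$$\mathbb E[\mathrm{Reg}]\ge\frac k3\sqrt{\frac T{4k}}=\frac16\sqrt{kT}.$$
Some realization of the labels gives the required stream. ■

The competitive ratio for $N(\mathbf p)$ in Theorem 3 therefore also has the optimal order. Indeed, any online choice of $\mathbf p_t$ yields regret at most $\sqrt2N(\mathbf p)$, by Lemma 1 with $a_{tv}^2=2\sum_{i\le t}p_{iv}^2$.

## 6. Pattern Study

This section evaluates the minimax hinge regret in three situations.

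### 6.1. Two Views

**Corollary 5** *Consider a known partial view pattern with two views of dimension at least $T$, in which $n_i$ examples have only view $i$. The minimax regret is*
$$\sqrt{T+2\sqrt{n_1n_2}}.$$

**Proof** Let $\boldsymbol\alpha$ list the weights of the first view on the $T-n_1-n_2$ complete examples. Then
$$N(\mathbf p)=\|(\sqrt{n_1},\boldsymbol\alpha)\|+\|(\sqrt{n_2},\mathbf 1-\boldsymbol\alpha)\|\ge\|(\sqrt{n_1}+\sqrt{n_2},\mathbf 1)\|=\sqrt{T+2\sqrt{n_1n_2}}.$$
Equality holds when every entry of $\boldsymbol\alpha$ is $\sqrt{n_1}/(\sqrt{n_1}+\sqrt{n_2})$, or $1/2$ if $n_1=n_2=0$. Now apply Theorem 2. ■

### 6.2. Agreement of Signs

Zhu et al. (2015) require only that the signs of the comparator's scores agree. We charge such a comparator the average hinge loss of its present views. Since the scores lie in $[-1,1]$, this equals the hinge loss of their average.

**Corollary 6** *For known sets $S_t$ and dimensions at least $T$, the minimax regret against sign-consistent comparators is*
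$$\sum_v\Big(\sum_{t:\,v\in S_t}|S_t|^{-2}\Big)^{1/2},$$
*which is also the minimax regret when no agreement is required.*

**Proof** Apply Theorem 2 with the single-point spaces $P_t=\{\mathbf 1/|S_t|\}$, which impose no constraint. In its proof, $s_{tv}=p_{tv}^*/N_v(\mathbf p^*)>0$. All scores of the comparator constructed there have sign $y_t$, so that comparator is sign-consistent. ■

For example, suppose that view 1 is always present, and that each other view is its sole companion for $T/(V-1)$ rounds. The minimax regret is $\frac12(1+\sqrt{V-1})\sqrt T$ under agreement of signs, and $\sqrt T$ under agreement of scores.

### 6.3. A Known Family of View Sets

Suppose that the learner knows $T$ and a family $\mathcal F$ containing every $S_t$, but not the pattern. Let
$$\tau=\min\Big\{\sum_v\lambda_v:\ \boldsymbol\lambda\ge\mathbf 0,\ \sum_{v\in S}\lambda_v\ge1\text{ for all }S\in\mathcal F\Big\}$$
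be its fractional cover number. For the family of all sets of at least $r$ views, $\tau=V/r$. In this setting, logarithmic dimension suffices for a lower bound of the right order.

**Corollary 7** *Let $V\ge2$ and $d=\lceil\log_2V\rceil$. The minimax regret over partial view streams with sets in $\mathcal F$ is at most $\sqrt{\tau T}$. It is at least $\sqrt{\tau T}/7$ if all dimensions are at least $d$ and $T\ge d\tau$.*

**Proof** For the upper bound, take an optimal $\boldsymbol\lambda$ and ignore the views with $\lambda_v=0$. Use $p_{tv}=\lambda_v/\sum_{v'\in S_t}\lambda_{v'}$ and $a_{tv}=\lambda_v\sqrt{T/\tau}$. Each term of Eqn. (7) is then at most $\sqrt{\tau T}/2$.

For the lower bound, linear programming duality gives a distribution on $\mathcal F$ under which each view is present with probability at most $1/\tau$. Draw $M=\max\{1,\lfloor d\tau/6\rfloor\}$ sets independently from it, and note that $d\tau/12\le M\le T$. If $M>1$, a given view lies in at least $d$ of these sets with probability at most
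$$\binom Md\tau^{-d}\le(e/6)^d<1/V.$$
So in either case we can fix $M$ sets such that each view lies in at most $d$ of them.

Give each set a block of at least $T/(2M)$ rounds, with independent uniform labels. During a block, each present view shows a basis vector reserved for that block. The comparator puts weight $\pm1/\sqrt d$ on this vector, according to the majority label of the block. It is consistent and satisfies Assumption 1. By Eqn. (3), the expected regret is at least
$$\frac M{\sqrt d}\sqrt{\frac T{4M}}\ge\sqrt{\frac{\tau T}{48}}\ge\frac{\sqrt{\tau T}}7.\qquad■$$

## 7. Assumption Study

The streams in Theorem 4 change over time. For i.i.d. examples and a fixed comparator, a learner that stores the data avoids the logarithmic factor, even if the missing views depend on the features and the label.

**Proposition 8** *In the partial view case, let the examples $(S_t,(\mathbf x_t^v)_v,y_t)$ be i.i.d. There is a learner that stores past examples and whose expected regret against any fixed, almost surely consistent $\mathbf u$ is at most $2\,\mathbb E[\Phi]$.*

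**Proof** Let $\Phi_t$ be the value of Eqn. (2) for the first $t$ rounds. For each multiset of view sets, fix a minimizer that gives equal fusion vectors to equal sets. Such a minimizer exists by convexity.

In round $t$, the learner takes the parameters in Eqn. (4) for the multiset $\{S_1,\dots,S_t\}$ and draws $j$ uniformly from $[t]$. It runs Algorithm 1 on examples $1,\dots,j-1$, and then predicts on example $t$. Exchanging examples $j$ and $t$ preserves both the multiset and the joint distribution. By Theorem 2, the expected excess loss in round $t$ is thus at most $\mathbb E[\Phi_t]/t$.

Now restrict a minimizer for all $T$ rounds to a uniformly random subset of $t$ rounds. Jensen's inequality, applied to each $N_v$, gives $\mathbb E[\Phi_t]\le\sqrt{t/T}\,\mathbb E[\Phi]$. The result follows from $\sum_{t\le T}(tT)^{-1/2}\le2$. ■

We have also assumed that the learner knows which views are consistent. Suppose instead that a comparator uses only an unknown set $K$ of views, which meets every $S_t$ and whose scores agree on $S_t\cap K$. Take one-dimensional views, with features and classifiers in $\{\pm1\}$. Exponential weights over the at most $3^V$ candidates gives regret $O(\sqrt{VT})$. An efficient learner, however, would improve greatly on the algorithms we know for sparse noisy parity, which take time $n^{\Omega(r)}$ for parities of $r$ among $n$ variables (Valiant, 2015). Kanade and Steinke (2014) gave a related reduction for sleeping experts that need not agree.

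**Proposition 9** *Suppose that, for some integer $c\ge1$, a learner runs in time $(VT)^c$ and has expected hinge regret at most $V^cT^{1-1/c}$ against all such comparators. Then, for every fixed $k$, parities of $k^2$ among $n$ uniform bits, with noise rate $1/4$, can be distinguished from random labels in time $n^{O(k)}$. The constant in the exponent depends only on $c$.*

**Proof** Create one view for each pair consisting of a conjunction of $k$ literals and a sign, so that $V\le2(2n)^k$. On an input $\xi\in\{0,1\}^n$, the view is present if its conjunction holds, and its feature is its sign.

Arrange the variables of the hidden parity $\chi$ in a $k\times k$ array. Let $f(\xi)=1$ if some row consists of ones, and $f(\xi)=-1$ otherwise. Let $K$ contain the $k$ all-ones row conjunctions with sign $+1$, and the $k^k$ conjunctions specifying one zero in each row with sign $-1$. Some view of $K$ is always present, and all its present views have feature $f(\xi)$. Thus $f$ and $-f$ are both comparators.

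The function $f$ equals $-1$ on $(2^k-1)^k$ assignments of the array. This number is odd, so $|\mathbb E[f\chi]|\ge2^{1-k^2}$. One of the two comparators therefore has expected loss at most $1-2^{-k^2}$ per round.

Clip the learner's predictions to $[-1,1]$, which does not increase its loss, and take $T=(2^{k^2+1}V^c)^c$. The statistic $\frac1T\sum_ty_t\hat y_t\in[-1,1]$ has mean at least $2^{-k^2-1}$ under noisy parity labels, and mean zero under random labels. Averaging $O(4^{k^2})$ independent runs distinguishes the two cases. ■

## 8. Conclusions

We have studied one-pass multi-view learning with missing views, against norm-bounded linear comparators with consistent scores. For a known pattern in high dimension, the minimax hinge regret is exactly $\Phi$. For an unknown adversarial pattern, the best factor that can be guaranteed relative to $\Phi$ has order $\sqrt{\log m}$, and one vector and one number per view suffice to attain it. It remains open to find the leading constant of this factor, and to decide whether a learner that does not store the data can avoid it on i.i.d. streams.
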